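# A Zero–One Law for the Characteristic Time Approximation of Generalized LRU Caches

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the generalized LRU policies of Friedlander and Aggarwal, a file enters the cache gradually: its $p$-th request since it was last absent adds $a_p\ge1$ chunks. The schedule $a_p=1$ is gLRU. The schedule $a_p=p^d$ is gLRU($d$), which was proposed for changing popularity. This paper determines the schedules for which the characteristic time approximation is reliable. We consider large caches, file sizes that stay bounded as the cache grows, and stationary workloads that obey a law of large numbers and have continuous, unbounded inter-request times. If $a_2\ge a_3\ge\cdots$, the approximation is asymptotically exact on every such workload. For every other schedule and every $\epsilon>0$, there is such a workload on which the predicted proportion of chunks served from the cache is at least $1-\epsilon$, while the true long-run proportion is at most $\epsilon$. The cause is a self-sustained oscillation of the eviction age. For gLRU($d$) with $d\ge1$, the counterexample combines a static Poisson catalog with shot noise traffic.

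**Index Terms**—Caching, Least Recently Used, Partial Caching, Characteristic Time Approximation, Oscillations.

## I. Introduction

A video cache often gains more from the opening chunks of many files than from complete copies of a few. Friedlander and Aggarwal [1] therefore generalized the Least Recently Used (LRU) policy so that each request admits one more chunk of the requested file. This policy, gLRU, is slow to admit a newly popular file. They accordingly proposed gLRU($d$), modeled on TCP CUBIC, in which the $p$-th request admits $p^d$ chunks. They also suggested segments of doubling size, as in [2].

Their analysis uses the characteristic time approximation [3], [4], which assumes that a file is evicted a fixed time $t_C$ after its last request. The resulting formula for Poisson requests was checked by simulation for gLRU and offered as a heuristic for gLRU($d$). Changing popularity was left for future work.

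For LRU, the approximation is known to be asymptotically exact under very general traffic, including changing popularity [5]–[7]. The generalized policies have a feedback that LRU lacks. The space a file occupies depends on when it was last evicted, and evictions depend on the space occupied.

This paper shows that the shape of the schedule $(a_p)$ decides whether the feedback is harmless. We work in the large-cache limit, with bounded file sizes and the stationary workloads defined by (W1)–(W3) below. Over this class, the worst-case error in the predicted proportion of chunks served from the cache is

$$
0\quad\text{if } a_2\ge a_3\ge a_4\ge\cdots,\qquad\qquad 1\quad\text{otherwise.}
$$

The first case contains LRU and gLRU, and it requires neither Poisson requests nor independence between files. The second contains segment doubling and gLRU($d$) for every integer $d\ge1$. In the counterexamples, almost all requested chunks belong to static Poisson files, but a small amount of transient traffic is also present. Whether the second case can fail under purely static Poisson traffic is not decided here.

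Section II reviews earlier work, and Section III gives the model. Section IV states the two theorems and proves the positive one. Section V proves the negative one, using two lemmas established in the appendices. Section VI concludes.

## II. Related Work

**Analysis of LRU Caching:** The approximation is due to Fagin [3] and Che et al. [4], and its accuracy was explained in [8]. Jiang, Nain and Towsley [5] proved asymptotic exactness for independent stationary request processes. Leonardi and Torrisi [6] and Olmos, Graham and Simonian [7] treated the shot noise model of [9], in which files appear over time and have transient popularity. Gao, Simchi-Levi and Yao [10] recently proved a limit theorem for LRU with objects that grow at every request. In all of these models, the size of a cached object does not depend on earlier evictions.

**Adaptations of LRU Caching:** Garetto, Leonardi and Martina [11] extended the approximation heuristically to many policies and to renewal traffic, and [1] extended it to partial files. For LRU(**m**) and $h$-LRU under independent requests, Gast and Van Houdt [12] proved convergence of the transient behavior to differential equations whose fixed point is the approximation. Our results concern long-run behavior, where the issue is whether the system approaches such a fixed point.

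**Oscillations in Mean-Field Models:** Benaïm and Le Boudec [13] pointed out that a fixed-point approximation can fail when the mean-field dynamics have a limit cycle. Ao et al. [14] found limit cycles caused by growing memory use in a model of language-model serving.

Three classical ideas are adapted below. The comparison with every constant eviction age is modeled on Kruzhkov's method for conservation laws [15]. The oscillator is analyzed by averaging near a Hopf bifurcation [16]. The long-run behavior is found by comparing exponential escape costs, as in Freidlin–Wentzell theory [17].

## III. System Model and Problem Formulation

### A. System Parameters

We consider systems indexed by $n$, with capacity $C=\lfloor cn\rfloor$ chunks for a fixed $c>0$. For each $n$, the *workload* is a random countable collection of files. File $i$ has $s(i)\le S$ chunks, where $S$ does not depend on $n$, and a set of request times in $\mathbb R$. No two requests are simultaneous.

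A *gap* is the time between consecutive requests for one file. The *mark* of a request is $(s,g_0,g_1,\dots,g_S)$. Here $s$ is the file size, $g_0$ is the gap following the request, and $g_1,\dots,g_S$ are the preceding gaps, most recent first. A gap that does not exist equals $\infty$. A *box* is a product of intervals in $\{1,\dots,S\}\times(0,\infty]^{S+1}$. We make three assumptions.

- **(W1)** For each $n$, the law of the workload is invariant under time shifts.
- **(W2)** There is a finite measure $\nu$ such that, for every bounded interval $I$ and box $\mathcal B$, the number of requests in $I$ with mark in $\mathcal B$, divided by $n$, converges in $L^1$ to $|I|\,\nu(\mathcal B)$.
- **(W3)** For all finite $x$ and all $j$, we have $\nu(g_j=x)=0$ and $\nu(g_0>x)>0$.

These hold for $n$ independent files from finitely many classes in fixed proportions, with Poisson or Markov-modulated Poisson requests, or with stationary renewal requests whose gaps are continuous and unbounded. They also hold for shot noise traffic in which files appear at rate $n$ and receive a finite mean number of requests.

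### B. Cache Replacement Policy

A *schedule* is a sequence of positive integers $a_1,a_2,\dots$. The cache is a list that is empty at time $0$. Each file has a counter, which is zero whenever none of its chunks is cached. When file $i$ is requested:

1. Its counter increases by one, to $p$ say.
2. It gains $a_p$ chunks, up to a total of $s(i)$, and moves to the head.
3. Chunks are removed from the tail until at most $C$ remain.

LRU is $a_p=S$, gLRU is $a_p=1$, and segment doubling is $a_p=2^{p-1}$. The policy gLRU($d$) is $a_p=p^d$, so gLRU has $d=0$ in our indexing. Put

$$
F(k)=a_1+\dots+a_k,\qquad f(s,k)=\min\{s,F(k)\},\qquad f_i(k)=f(s(i),k).
$$

Note that $f_i(k)=s(i)$ for $k\ge S$. The schedule is *concave* if $a_2\ge a_3\ge\cdots$, with $a_1$ unrestricted.

The *age* $\ell_i(t)$ is the time since the latest request for file $i$. The *eviction age* $A(t)$ is the age of the file at the tail, with $A(t)=t$ while the cache is empty. We take $A$ to be right-continuous.

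The function $\theta(t)=t-A(t)$ is nondecreasing, so $A$ has no upward jumps. File $i$ has a chunk in the cache exactly when $\ell_i(t)\le A(t)$. Thus a request at time $t$ is a *hit*, meaning that it finds at least one chunk, exactly when $g_1\le A(t-)$.

### C. Problem Formulation

Suppose that files were instead evicted at a fixed age $x$. For a given mark, let

$$K_x=\max\{j\le S: g_1,\dots,g_j\le x\},$$

with $K_x=0$ if $g_1>x$. The request would find $f(s,K_x)$ chunks. The mean occupancy divided by $n$ would converge to

$$
m(x)=\int f(s,1+K_x)\min(g_0,x)\,d\nu .
$$

By (W3), $m$ is continuous and strictly increasing. We assume $c<\sup m$ and define the *characteristic time* by $m(t_C)=c$. For a Poisson file of rate $q$, the event $K_{t_C}\ge k$ has probability $(1-e^{-qt_C})^k$, which is the approximation of [1].

Let $p_c(n,L)$ be the expected number of chunks found by requests in $[0,L]$, divided by the expected number of chunks requested in $[0,L]$. Its predicted value is

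$$
p_c^*=\frac{\int f(s,K_{t_C})\,d\nu}{\int s\,d\nu}.
$$

We ask for which schedules this prediction is correct on every workload.

## IV. Validity of the Characteristic Time Approximation

### A. Main Results

**Theorem 1.** *Let the schedule be concave and let the workload satisfy (W1)–(W3). Then, as $\min(n,L)\to\infty$:*

*(i) $L^{-1}\int_0^L\mathbb P(|A(t)-t_C|>\epsilon)\,dt\to0$ for every $\epsilon>0$;*

*(ii) the expected number of requests in $[0,L]$ that find a number of chunks other than $f(s,K_{t_C})$ is $o(nL)$.*

*In particular, $p_c(n,L)\to p_c^*$.*

**Theorem 2.** *Suppose the schedule is not concave, and let $\epsilon>0$. There are a size bound $S$, a constant $c$ and a workload satisfying (W1)–(W3) such that*

$$
p_c^*\ge1-\epsilon\qquad\text{and}\qquad \limsup_{n\to\infty}\,\limsup_{L\to\infty}\,p_c(n,L)\le\epsilon .
$$

*A proportion at least $1-\epsilon$ of the requested chunks belongs to a static catalog with independent Poisson requests. The other files appear as a Poisson process and receive finitely many requests each. If $a_3>a_2$, they can be taken to form shot noise traffic, with each file requested according to a Poisson process given its random popularity profile.*

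### B. Challenges for the Analysis

Under LRU, $A(t)$ is determined by the current ages and sizes of the files, so a law of large numbers identifies it. Under a general schedule, the law of large numbers only relates $A(t)$ to its own past. One must then decide whether this relation has non-constant solutions that persist.

A file that narrowly survives a gap has a head start over one that is narrowly evicted. Under a concave schedule, the head start, measured in chunks, can only shrink. Under any other schedule it can grow at a later request. A large eviction age then creates a delayed demand for space, which can drive the eviction age below equilibrium.

### C. Occupancy of the Cache

This subsection holds for every schedule. Let $\tau$ be uniform on $[0,L]$ and independent of the workload. A *window* is an interval $[\tau-b,\tau+b]$ with $b$ fixed. In Section IV, $o(1)$ denotes a quantity that tends to zero in probability, uniformly over the times in any window. "With high probability" means with probability tending to one.

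Let $R_i(t)$ be the counter of file $i$. Let $R_i^x(t)$ be one plus the number of consecutive gaps of length at most $x$ that immediately precede its latest request. Define

$$
X(t)=\frac1n\sum_{\ell_i\le A}f_i(R_i),\qquad Z_x(t)=\frac1n\sum_{\ell_i\le x}f_i(R_i^x).
$$

Let $\psi(\eta)$ be the supremum of $\nu(g_j\in I)$ over all $j$ and all bounded intervals $I$ of length $\eta$. By (W3), $\psi(\eta)\to0$ as $\eta\to0$.

Fix $0<x<y$ and a finite union of boxes $\mathcal B$. Writing $t'$ for the time of a request, (W1) and (W2) give

$$Z_x(t)=m(x)+o(1),\tag{1}$$

$$n^{-1}\#\{i:x<\ell_i(t)\le y\}\ge(y-x)\,\nu(g_0>y)-o(1),\tag{2}$$

$$n^{-1}\#\{\text{requests with mark in }\mathcal B,\ t'+\min(g_0,x)\in[t_1,t_2]\}=(t_2-t_1)\nu(\mathcal B)+o(1).\tag{3}$$

These estimates are uniform in time. Indeed, each set of (time, mark) pairs being counted lies between two unions of cells of a fixed finite grid, whose measures differ by the order of the mesh.

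**Lemma 1.** *Let $\bar A=2St_C$. With high probability $A\le\bar A$ throughout any window, and $X=c+o(1)$.*

*Proof.* Call a request a *rescue* if it is for the file at the tail. If $t$ is a rescue, the previous request for that file occurred at $\theta(t-)$. The pairs $(\theta(t-),t)$ are therefore monotone in both coordinates.

Fix $M$. The rescues in a window with gap at most $M$ have their pairs in $O(1/\eta)$ squares of a grid of mesh $\eta$. By (W2), each square contains at most $n(\eta\psi(2\eta)+o(1))$ pairs of consecutive requests. Letting $\eta\to0$ shows that there are $o(n)$ such rescues.

Call a cached file *deficient* if it holds fewer than $f_i(R_i)$ chunks. It never holds more. A file that loses some but not all of its chunks stays at the tail until it is requested or removed. Also, $S$ requests without intervening losses fill any file. Hence a deficient file is either at the tail or had a rescue among its last $S$ requests.

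The marks with $M<g_j<\infty$ for some $j\ge1$ have $\nu$-measure tending to zero as $M\to\infty$. Together with the bound on rescues, this shows that for each fixed $x$ only $o(n)$ files of age at most $x$ are deficient.

Take $x=2t_C$, and note that with high probability the window lies after time $\bar A$. Suppose that $A(t)>\bar A$, or that nothing has been evicted by time $t$. Then no file requested in $[t-Sx,t]$ has left the cache since that request. Every file of age at most $x$ is thus cached with $f_i(R_i)\ge f_i(R_i^x)$. By (1), the cache holds at least $n(m(x)-o(1))>C$ chunks, which is impossible.

So with high probability the cache is full and $A\le\bar A$. Only $o(n)$ cached files are then deficient, which gives $X=c+o(1)$. ∎

We will also use the following **averaging principle**. *Let $Y\ge0$ be a process that is bounded by a constant $M$ on a window with high probability. If $Y(t_2)\le Y(t_1)+o(1)$ for all $t_1\le t_2$ in the window, then $Y$ varies by $o(1)$ on it.*

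To see this, replace $Y$ by $\min(Y,M)$, extended by zero to negative times. The bounded variable $\Delta=Y(\tau+b)-Y(\tau-b)$ has mean $O(1/L)$ because $\tau$ is uniform. Since $\Delta\le o(1)$, it follows that $\Delta=o(1)$. Every value of $Y$ on the window lies between the two endpoint values, up to $o(1)$.

### D. Proof for Concave Schedules

Assume now that the schedule is concave. Then

$$
0\le f_i(p'+1)-f_i(p+1)\le f_i(p')-f_i(p)\qquad\text{for }1\le p\le p'.\tag{4}
$$

For each $x>0$, we measure the surplus and the deficit of the cache relative to eviction at age $x$:

$$
E_x^\pm=\frac1n\sum_{\ell_i\le\min(A,x)}\big(f_i(R_i)-f_i(R_i^x)\big)^\pm,\qquad V_x=\max\{E_x^++m(x)-c,\ E_x^-\}.
$$

Splitting $X-Z_x$ according to age, and using (1) and Lemma 1, gives

$$
\big(E_x^++m(x)-c\big)-E_x^-=\frac1n\sum_{A<\ell_i\le x}f_i(R_i^x)-\frac1n\sum_{x<\ell_i\le A}f_i(R_i)+o(1).\tag{5}
$$

Thus, up to $o(1)$, $V_x$ equals its first entry when $A\le x$ and its second entry when $A\ge x$.

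**Lemma 2.** *For each $x>0$, $V_x$ varies by $o(1)$ on any window.*

*Proof.* Between requests for a file, its terms in $E_x^\pm$ stay constant or drop to zero. At a request with gap $g$ at time $t$, there are four cases.

- If $g\le\min(x,A(t-))$, both $R_i$ and $R_i^x$ increase by one. By (4), neither term increases.
- If $g>\max(x,A(t-))$, both become $1$, and both terms are zero.
- If $x<g\le A(t-)$, then $R_i^x$ becomes $1$. Only $E_x^+$ can increase, by at most $S/n$.
- If $A(t-)<g\le x$, then $R_i$ becomes $1$. Only $E_x^-$ can increase, by at most $S/n$.

Fix $\eta\in(0,x)$. In the third case, if $g>x+\eta$, then $A(t-)>x+\eta$. By (2) and (5), the first entry of $V_x$ is then below the second by at least $\eta\,\nu(g_0>x+\eta)-o(1)$. So with high probability no such request increases $V_x$. The fourth case with $g<x-\eta$ is symmetric.

Hence $V_x$ increases only at requests with $|g-x|\le\eta$, and its total increase over the window is at most $2bS\psi(2\eta)+o(1)$. Since $\eta$ is arbitrary and $V_x\le X+Z_x+m(x)$, the averaging principle applies. ∎

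**Lemma 3.** *$A$ varies by $o(1)$ on any window.*

*Proof.* Fix $0<x<y\le\bar A$ and put $\rho=\nu(g_0>\bar A)>0$. Write $\tilde f_i=\min\{f_i(R_i),f_i(R_i^y)\}$. Since $R_i^x\le R_i^y$, the following identity holds file by file at any time with $x\le A\le y$:

$$
X-E_y^++E_x^--Z_x=U+\frac1n\sum_{x<\ell_i\le A}\tilde f_i,\qquad U=\frac1n\sum_{\ell_i\le x}\big(\tilde f_i-f_i(R_i^x)\big)^+.\tag{6}
$$

Suppose $t_1<t_2$ are times in the window with $A(t_1)=x$ and $A(t_2)=y$. At both times, (5) gives $E_x^-=V_x+o(1)$ and $E_y^+=V_y-m(y)+c+o(1)$. By (1) and Lemmas 1 and 2, the left side of (6) therefore changes by $o(1)$ from $t_1$ to $t_2$.

The sum over $x<\ell_i\le A$ is empty at $t_1$. At $t_2$, it contributes at least $\rho(y-x)-o(1)$ by (2). Consequently,

$$U(t_1)-U(t_2)\ge\rho(y-x)-o(1).$$

A file contributes to $U$ only if one of the gaps $g_1,\dots,g_S$ of its latest request lies in $(x,y]$. Such marks have measure at most $S\psi(y-x)$. If that request occurred at $t'$, the contribution is at most $S/n$, and it is the same at $t_2$ as at $t_1$ unless $t'+\min(g_0,x)\in[t_1,t_2]$. So (3) yields

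$$
\rho(y-x)\le S^2\psi(y-x)(t_2-t_1)+o(1).\tag{7}
$$

Now suppose that $A$ rises from below $x$ to above $y$ within the window. Divide $[x,y]$ into $J$ equal parts. Having no upward jumps, $A$ visits the division points in order. Summing (7) over the parts gives

$$\rho(y-x)\le2bS^2\psi\big((y-x)/J\big)+o(1).$$

For a large fixed $J$, this fails with high probability. Applying this to the pairs $x<y$ of a fine grid in $(0,\bar A]$ shows that $A(t_2)\le A(t_1)+o(1)$ for all $t_1\le t_2$ in the window. The averaging principle completes the proof. ∎

*Proof of Theorem 1.* If $A\ge x$ throughout $[\tau-Sx,\tau]$, then every request there with gap at most $x$ is a hit, and so $X(\tau)\ge Z_x(\tau)$. By (1) and Lemma 1, this has vanishing probability for $x>t_C$. Likewise, if $A\le x$ throughout that interval, then $X(\tau)\le Z_x(\tau)$, which has vanishing probability for $x<t_C$. Lemma 3 now gives $A=t_C+o(1)$ on every window, proving (i).

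For (ii), consider a request in a window whose gaps $g_1,\dots,g_S$ all differ from $t_C$ by more than $\eta$. With high probability, for all such requests, the last $K_{t_C}$ gaps ended in hits, and the gap before them ended in a miss if $K_{t_C}<S$. The request then finds $f(s,K_{t_C})$ chunks unless one of those hits was a rescue.

There are $o(n)$ such rescues, and each affects at most $S$ requests. Letting $\eta\to0$, we see that $o(n)$ requests in the window are exceptional. By (W2), the number of requests in a window divided by $n$ is uniformly integrable, so the bound also holds in expectation. Averaging over $\tau$ proves (ii). ∎

## V. Failure of the Approximation for Non-Concave Schedules

Suppose $a_{j+2}>a_{j+1}$ for some $j\ge1$. We first construct transient traffic that makes $A$ oscillate. We then add popular static files that take little space but are very sensitive to dips of $A$.

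### A. The Workload

Put $s_0=F(j+2)$ and write $f(k)=f(s_0,k)$. For random integers $N_0,N_1,N_2\ge0$, define

$$
\begin{aligned}
\varphi_1&=\mathbb E\big[f(N_0+N_1)-f(N_1);\,N_1>0\big],\\
\varphi_2&=\mathbb E\big[f(N_0+N_1+N_2)-f(N_1+N_2);\,N_1>0\big].
\end{aligned}
$$

We need $0<\varphi_1<\varphi_2$. The choice $(N_0,N_1,N_2)=(1,j,1)$ always works, since it gives $\varphi_1=a_{j+1}$ and $\varphi_2=a_{j+2}$.

If $a_3>a_2$, we instead take $j=1$ and independent Poisson variables with a small mean $\lambda_0$. Then $\varphi_1>0$ and $\varphi_2-\varphi_1=(a_3-a_2)\lambda_0^3+O(\lambda_0^4)>0$.

Let $\omega=7\pi$, and define $h\in(0,1/7)$ and $\kappa>0$ by

$$
\cos\omega h=-\frac{\varphi_1+\varphi_2}{2\varphi_2},\qquad \kappa=\frac{\omega}{2\varphi_2\sin\omega h}.
$$

Let $\varphi$ equal $\varphi_1$ on $[0,h)$, $\varphi_2$ on $[h,2h)$, and zero elsewhere. Set

$$
\beta_1=1+s_0+\mathbb E[f(N_0);N_1=0],\qquad \beta_2=\mathbb E[f(N_0);N_1>0],\qquad \gamma=\beta_1+\beta_2/2 .
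$$

From now on, the constants in $O(\cdot)$ depend only on the quantities chosen so far. Let $\mu>0$ be small, and put

$$
\delta=\mu^6,\quad \eta=\mu^7,\quad \zeta(u)=2\max\{-1,\min(1,u)\}-u,\quad \sigma(u)=\kappa u+\mu\zeta(u).
$$

Let $H$ be the continuous distribution function on $[1-h/2,1+h/2]$ that satisfies

$$
H(1+\mu^3u)=\tfrac12+\gamma\mu^3\sigma(u)\qquad(|u|\le20)
$$

and is linear on the two remaining intervals. Its density is $O(1)$.

The workload has three independent parts.

1. *Single-request files* have one chunk and are requested once. They appear as a Poisson process of rate $n$.
2. *Bursty files* have $s_0$ chunks. Their anchor times $y$ form a Poisson process of rate $n$. Each file independently draws $G\sim H$, a copy of $(N_0,N_1,N_2)$, and a Poisson variable $N_3$ whose mean is so large that $\mathbb P(N_3<s_0)\le\eta$. It receives $N_0,N_1,N_2,N_3$ requests at times $y-G,\ y,\ y+h,\ y+2h$, respectively. Each request is then delayed by an independent uniform time in $[0,\eta]$.
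3. *Static files* have $F(k)$ chunks and Poisson requests of rate $q$, where $k$ is a large integer and $k=e^{q(1-\delta/4)}$. There are $\lfloor\eta n/F(k)\rfloor$ of them, so their total size is at most $\eta n$.

Assumptions (W1) and (W3) hold by construction, and (W2) is the ordinary law of large numbers. With Poisson burst sizes, a bursty file is requested according to a Poisson process whose intensity consists of four rectangular pulses.

In that case, we let each file of the first part also receive a Poisson number of requests with mean $1$, delayed in the same way. We choose their rate of appearance so that those requested at least once appear at rate $n$. The first two parts are then shot noise traffic. We keep the name "single-request files," and the arguments below cover both versions.

### B. Oscillation of the Eviction Age

Consider a deterministic path $A$ with $\theta$ nondecreasing and $A(t)\ge1/2$. Let $n\bar X_t[A]$ be the mean number of chunks that the first two parts occupy at time $t$ in the following idealization:

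- The delays are ignored, and the last burst fills a bursty file.
- A request at time $y$ is a hit if its gap is at most $A(y)$.
- A file is present at time $t$ if its age is at most $A(t)$, and no file is partly evicted.

The functional $\bar X_t$ is nondecreasing in the path and depends only on its values in $[t-2h,t]$. If $|A-1|\le h/4$ on that interval, then

$$
\bar X_t[A]=\beta_0+\beta_1A(t)+\beta_2\,\mathbb E\min\{G,A(t)\}+\int_0^{2h}\varphi(y)H(A(t-y))\,dy,\tag{8}
$$

where $\beta_0=h\,\mathbb E[f(N_1)+f(N_1+N_2)]$.

To verify (8), note that single-request files and files past their last burst contribute $(1+s_0)A(t)$. Files that have had only their first burst contribute $\beta_2\,\mathbb E\min\{G,A(t)\}$ if $N_1>0$. If $N_1=0$, they are evicted before their next request because $G+h>A$, and they supply the rest of $\beta_1A(t)$. Files between $y$ and $y+2h$ contribute $\beta_0$, plus the head start described by $\varphi$ when $G\le A(y)$.

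We choose $c=\bar X_t[1]$, the value at the constant path $1$. If $A=1+\mu^3u$ with $|u|\le20$, then (8) becomes

$$
\bar X_t[A]-c=\gamma\mu^3\Big(u(t)+\int_0^{2h}\varphi(y)\sigma(u(t-y))\,dy\Big)+O(\mu^6).\tag{9}
$$

The next lemma, proved in Appendix A, says that a very weak periodic input starts an oscillation that then withstands much larger errors. Put

$$
t_0=\mu^{-3/4},\qquad \chi(t)=\int_{t-1}^t\cos(\omega y)\,\mathbf 1\{0\le y\le t_0\}\,dy .
$$

**Lemma 4.** *There is $\epsilon_0>0$ such that the following holds for all small $\mu$. Let $u$ be measurable and locally bounded on $[-2h,t^*)$, with $|u|\le\mu^2$ on $[-2h,0]$. Suppose that, for $0\le t<t^*$,*

$$
u(t)+\int_0^{2h}\varphi(y)\sigma(u(t-y))\,dy=-\mu^{3/2}\chi(t)+\mathrm{err}(t),
$$

*where $|\mathrm{err}|\le\mu^2$ up to time $\mu^{-2}$ and $|\mathrm{err}|\le\epsilon_0\mu$ afterwards. Then $|u|\le10$, and every unit interval in $[\mu^{-2},t^*)$ contains a point where $u<-1/4$.*

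The following lemma, proved in Appendix B, relates the idealization to the actual cache.

**Lemma 5.** *Let $\mu$ be small, and let single-request files appear at rate $n(1+\lambda(y))$, where $\lambda$ is deterministic and $|\lambda|\le\mu$. Let $x\in[\mu^6,1]$, and let $I\subset[c+10,\infty)$ be a unit interval. Outside an event of probability at most $Me^{-c_1x^2n}$, all jumps of $A$ in $I$ have size at most $x$, and*

$$
\Big|\bar X_t[A]+\int_{t-A(t)}^t\lambda(y)\,dy-c\Big|\le x\qquad\text{for all }t\in I\text{ with }A(t)\ge\tfrac12 .
$$

*Here $c_1>0$ does not depend on $\mu$, $k$ or $n$, and $M$ depends only on $\mu$ and $k$.*

Call a time $t$ *calm* if $A\ge1-\delta$ throughout $[t-1,t]$.

**Proposition 1.** *There is $\mu>0$ such that, for every $k$,*

$$
\lim_{n\to\infty}\limsup_{L\to\infty}\frac1L\int_1^L\mathbb P(t\text{ is calm})\,dt=0 .
$$

*Proof.* Put $T_n=\exp(c_1\epsilon_0^2\mu^8n/8)$. Let $\mathcal D_t$ be the event that $t$ is calm and that no time in $[t+\mu^{-2}+1,\,t+T_n]$ is calm. On every sample path, the times $t$ in an interval of length $T_n$ at which $\mathcal D_t$ occurs lie within distance $\mu^{-2}+1$ of each other. Therefore

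$$
\limsup_{L\to\infty}\frac1L\int_1^L\mathbb P(\mathcal D_t)\,dt\le\frac{\mu^{-2}+1}{T_n}.\tag{10}
$$

Fix $t\ge c+11$. Let $\mathbb Q_t$ be the law of the workload when the rate of single-request files is modified by

$$
\lambda(y)=\gamma\mu^{9/2}\cos(\omega(y-t))\,\mathbf 1\{t\le y\le t+t_0\}.
$$

The law of the requests up to time $t$ is unchanged, so $t$ is calm with the same probability under $\mathbb Q_t$ as under $\mathbb P$.

Apply Lemma 5 with $x=\mu^6$ on $[t-1,t+\mu^{-2}]$, and with $x=\epsilon_0\mu^4/2$ from there to $t+T_n$. By a union bound, all its conclusions hold with $\mathbb Q_t$-probability $1-o(1)$ as $n\to\infty$, uniformly in $t$. Suppose that they hold and that $t$ is calm. We show that $\mathcal D_t$ occurs.

For $y\in[t-2h,t]$, monotonicity and the contribution of single-request files give

$$\bar X_y[A]\ge\bar X_y[1-\delta]+A(y)-(1-\delta)=c+A(y)-1-O(\delta).$$

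Hence $|A(y)-1|=O(\mu^6)$ on this interval. The function $u(y)=\mu^{-3}(A(t+y)-1)$ therefore meets the initial condition of Lemma 4.

By (9), $u$ satisfies the equation of Lemma 4, with the required error bounds, until time $T_n$ or until $|u|$ first exceeds $20$. Before that time, Lemma 4 gives $|u|\le10$, and the jumps of $u$ have size at most $1$. So $|u|$ does not exceed $20$ before $T_n$.

Lemma 4 now shows that $A$ falls below $1-\mu^3/4<1-\delta$ in every unit interval between $t+\mu^{-2}$ and $t+T_n$. Thus $\mathcal D_t$ occurs, and

$$\mathbb P(t\text{ is calm})\le\mathbb Q_t(\mathcal D_t)+o(1).$$

The Poisson likelihood ratio $d\mathbb Q_t/d\mathbb P$ has second moment $\exp(n\int\lambda^2)\le\exp(\gamma^2\mu^{33/4}n)$. By the Cauchy–Schwarz inequality,

$$\mathbb Q_t(\mathcal D_t)^2\le\exp(\gamma^2\mu^{33/4}n)\,\mathbb P(\mathcal D_t).$$

Choose $\mu$ so small that $\gamma^2\mu^{33/4}<c_1\epsilon_0^2\mu^8/8$. Averaging over $t$ and using (10) proves the claim. None of the conditions on $\mu$ involves $k$. ∎

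### C. Effect on the Static Files

*Proof of Theorem 2.* Fix a sufficiently small $\mu$ as in Proposition 1. Static files request chunks at rate asymptotic to $\eta qn$. The other files request chunks at a rate that is proportional to $n$ and does not depend on $k$. Since $q\to\infty$ with $k$, the static share of the requested chunks tends to one. It is therefore enough to study the static files.

*The prediction.* The delays, the incomplete last bursts and the static files change the mean occupancy by $O(\eta n)$. Hence

$$m(1-\delta/8)=\bar X_t[1-\delta/8]+O(\eta)\le c-\delta/8+O(\eta)<c,$$

so $t_C>1-\delta/8$. A static file is predicted to be found complete with probability

$$(1-e^{-qt_C})^k\ge1-ke^{-q(1-\delta/8)}=1-e^{-q\delta/8}.$$

Thus $p_c^*\to1$ as $k\to\infty$.

*The actual cache.* Let $J=\lceil qe^{q(1-\delta/2)}\rceil$. Suppose that none of the times $t-3l$, $0\le l<J$, is calm. By Proposition 1, the long-run average over $t$ of the probability of this event tends to one as $n\to\infty$.

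For each $l$, there is $y_l\in[t-3l-1,t-3l]$ with $A(y_l)<1-\delta$. The interval $[y_l-1+\delta,y_l]$ lies in an interval $I_l$ of length $1-\delta/2$ whose left endpoint is a multiple of $\delta/2$. The intervals $I_l$ are disjoint. A file with no request in $I_l$ is absent from the cache at time $y_l$.

The number of possible families $(I_l)$ is bounded independently of $n$ and $t$. The law of large numbers therefore applies to all of them at once, although the actual family depends on the requests. It shows that the proportion of static files requested in every $I_l$ is at most

$$\big(1-e^{-q(1-\delta/2)}\big)^J+o(1)\le e^{-q}+o(1).$$

Every other static file was absent at some time in $[t-3J,t]$. Its counter at time $t$ is therefore at most its number of requests in that interval. Put $\vartheta=(1-3\delta/8)/(1-\delta/4)<1$. By Markov's inequality, this number exceeds $k^\vartheta=e^{q(1-3\delta/8)}$ with probability at most $6q^2e^{-q\delta/8}$.

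As $L\to\infty$ and then $n\to\infty$, the average proportion of static chunks in the cache is thus at most

$$
e^{-q}+6q^2e^{-q\delta/8}+\frac{F(\lfloor k^\vartheta\rfloor)}{F(k)}.\tag{11}
$$

Poisson requests see time averages, so (11) also bounds the proportion of chunks that static requests find.

The last term of (11) tends to zero along a subsequence of $k$. Otherwise $F(k)\le M'F(\lfloor k^\vartheta\rfloor)$ for some $M'$ and all large $k$. Iterating this $O(\log\log k)$ times would bound $F(k)$ by a power of $\log k$, contradicting $F(k)\ge k$. A large $k$ in the subsequence proves the theorem. ∎

### D. Discussion

The failure does not come from a wrong value of the characteristic time. The first step in the proof of Theorem 1 holds for every schedule, and it shows that $A$ does not stay below $1-\delta/2<t_C$ throughout a window of length $S$. Yet by Proposition 1, it falls below $1-\delta$ in almost every unit interval. The eviction age therefore converges to no constant at all.

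Proposition 1 does not use the static files. For gLRU($1$), the oscillation already occurs with files of at most $s_0=6$ chunks. The large static files only convert it into an error close to one.

The construction is a worst case. It uses a small oscillation and very large values of $k$ and $n$, and it does not estimate the error on measured traces.

## VI. Conclusions and Future Work

For large caches with bounded file sizes, the characteristic time approximation is correct on all workloads satisfying (W1)–(W3) exactly when $a_2\ge a_3\ge\cdots$. For every other schedule, its worst-case error is as large as possible. A designer can make gLRU react faster and keep the guarantee by admitting a longer first segment or a larger constant number of chunks per request. Increments that grow after the second request forfeit it.

Two questions remain. Theorem 1 gives no rate of convergence. Also, Theorem 2 uses transient files, so it does not settle whether gLRU($d$) can oscillate when all requests come from a static Poisson catalog.

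## Appendix A: Proof of Lemma 4

*The linear part.* The Laplace transform of $\varphi$ is

$$\hat\varphi(z)=\frac{\varphi_1+(\varphi_2-\varphi_1)e^{-hz}-\varphi_2e^{-2hz}}{z}.$$

For $y>0$,

$$
\begin{aligned}
y\operatorname{Im}\hat\varphi(iy)&=-(1-\cos hy)(\varphi_1+\varphi_2+2\varphi_2\cos hy),\\
y\operatorname{Re}\hat\varphi(iy)&=\sin hy\,(\varphi_1-\varphi_2+2\varphi_2\cos hy).
\end{aligned}
$$

Thus $\hat\varphi(iy)$ is real and negative exactly when $y=\omega+2\pi l/h$ for an integer $l\ge0$. Its value there is $-\omega/(\kappa y)$. It follows that $1+\kappa'\hat\varphi$ has no imaginary zeros for $0\le\kappa'<\kappa$, and only the imaginary zeros $\pm i\omega$ for $\kappa'=\kappa$.

On $\operatorname{Re}z\ge-1$ we have $\hat\varphi(z)=O(1/|z|)$, so the zeros there lie in a fixed bounded set. There are none for $\kappa'=0$. By continuity of zeros in $\kappa'$, the function $1+\kappa\hat\varphi$ has none with $\operatorname{Re}z>0$. The zeros $\pm i\omega$ are simple, because

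$$
\operatorname{Re}\hat\varphi'(i\omega)=\frac{d}{dy}\operatorname{Im}\hat\varphi(iy)\Big|_{y=\omega}=\frac{2\varphi_2h(1-\cos\omega h)\sin\omega h}{\omega}>0 .
$$

Let $\Gamma$ solve $\Gamma+\kappa\varphi*\Gamma=\varphi$, where $*$ denotes convolution on $[0,\infty)$. Then $\hat\Gamma=\hat\varphi/(1+\kappa\hat\varphi)$. Subtracting the two poles gives

$$
\Gamma(t)=-\operatorname{Re}(re^{i\omega t})+\Gamma_1(t),\qquad r=\frac{2}{\kappa^2\hat\varphi'(i\omega)},\qquad\operatorname{Re}r>0 .
$$

For some $\alpha>0$, the transform $\hat\Gamma_1$ is analytic and $O(1/(1+|z|))$ on $\operatorname{Re}z\ge-\alpha$. By the Paley–Wiener theorem for the Hardy space $H^2$, we have $e^{\alpha t}\Gamma_1\in L^2$. Hence $\Gamma_1\in L^1$.

*The amplitude.* Move the contribution of negative times to the right side of the equation. It then reads

$$u+\varphi*\sigma(u)=\xi,\qquad \xi=-\mu^{3/2}\chi+\mathrm{err}+O(\mu^2)\mathbf 1_{[0,2h]}.$$

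Taking $\epsilon_0\le1$, we have $|\xi|\le\mu$. With $v=\kappa\xi+\mu\zeta(u)$, the equation is equivalent to $u=\xi-\Gamma*v$. Define

$$w(t)=r\int_0^te^{-i\omega y}v(y)\,dy.$$

Since $|\zeta(u)|\le|u|$ and $\Gamma_1\in L^1$,

$$
|u(t)-\operatorname{Re}(w(t)e^{i\omega t})|+|w'(t)|=O\Big(\sup_{[0,t]}|\xi|+\mu\sup_{[0,t]}|u|\Big).\tag{12}
$$

*The initial input.* On $[0,t_0+1]$, (12) gives $\sup|u|=O\big(t_0(\mu^{3/2}+\mu\sup|u|)\big)$. As $\mu t_0\to0$, this implies $\sup|u|=O(\mu^{3/4})$. Since $e^{-i\omega}=-1$,

$$
\int_0^{t_0+1}e^{-i\omega t}\chi(t)\,dt=\frac{2}{i\omega}\int_0^{t_0}e^{-i\omega y}\cos\omega y\,dy=\frac{t_0}{i\omega}+O(1).
$$

The remaining parts of $v$ contribute $O(t_0\mu^{7/4})=O(\mu)$ to $w$. Therefore

$$|w(t_0+1)|=\frac{\kappa|r|}{\omega}\mu^{3/4}+O(\mu).\tag{13}$$

*Growth and confinement.* As long as $|w|$ has not exceeded $9$, (12) gives

$$|u|\le10,\qquad u=\operatorname{Re}(we^{i\omega t})+O(\mu),\qquad w'=O(\mu).$$

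Let $\Pi=2\pi/\omega=2/7$ and

$$D(x)=\frac1x\int_0^\Pi\zeta(x\cos\omega y)\cos\omega y\,dy.$$

The function $D$ is bounded. It equals $\Pi/2$ for $x\le1$, and it is at most $2\Pi/x-\Pi/2\le-\Pi/4$ for $x\ge8$.

Since $\zeta$ is Lipschitz, integrating $w'$ over one period gives, for $t\ge t_0+1$,

$$w(t+\Pi)=w(t)\big(1+\mu rD(|w(t)|)\big)+O\Big(\mu^2+\sup_{[t,t+\Pi]}|\mathrm{err}|\Big).$$

The sequence $x_l=|w(t_0+1+l\Pi)|$ therefore satisfies

$$
x_{l+1}-x_l=\mu\,(\operatorname{Re}r)\,D(x_l)\,x_l+O\big(\mu^2+\sup|\mathrm{err}|\big),
$$

where the supremum is over the corresponding period. Choose $\epsilon_0$ small, and then $\mu$ small. The sequence moves in steps of size $O(\mu)$, increases when $x_l\in[1/2,1]$, and decreases when $x_l\ge8$. Hence $|w|$ never exceeds $9$, and $|u|\le10$ throughout.

Before time $\mu^{-2}$, the error in each step is $O(\mu^2)$. By (13), $x_l$ then increases by at least a constant multiple of $\mu^{7/4}$ per step until it exceeds $1$. This takes $O(\mu^{-7/4})$ steps, so it happens before time $\mu^{-2}$. From then on, $|w|\ge1/2$.

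Every later unit interval contains a full period, over which $w$ changes by $O(\mu)$. So it contains a point where $u\le-1/2+O(\mu)<-1/4$. ∎

## Appendix B: Proof of Lemma 5

*Rough bounds.* Apply Chernoff bounds to a finite grid of intervals in $[\min I-c-5,\max I]$. Outside an event of the stated probability, two properties hold in this range:

- Every interval of length $c+1$ contains all the requests of more than $C$ single-request files.
- Every interval of length $x$ contains all the requests of more than $S$ single-request files.

The first property shows that the cache is full and that $A\le c+1$ on $[\min I-2,\max I]$. A request evicts at most $S$ chunks, so the second property bounds the jumps of $A$ by $x$.

*Records.* The path $A$ depends on the requests, so we need an estimate that is uniform over paths. Take a time grid of mesh $\eta$. The *record* of a time $t\in I$ lists the grid cells that contain $t$, $\theta(t)$, and $\theta(y)$ for each grid point $y\in[t-1,t]$. The number of possible records is bounded in terms of $\mu$.

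Fix a record. Since $\theta$ is monotone, the graphs of all compatible paths, with their jumps filled in, lie in a band of $O(1/\eta)$ grid squares. Call a non-static file *doubtful* if any of the following holds:

- One of its undelayed request times is within $\eta$ of the cell of $t$ or the cell of $\theta(t)$.
- It is bursty with anchor $y$, and $(y,y-G)$ or $(y+h,y-G)$ is within $2\eta$ of the band.
- It is bursty, its anchor is within $c+2$ of $I$, and $N_3<s_0$.

Because $G$ has density $O(1)$, the mean number of doubtful files is $O(\eta n)$.

*Files that are not doubtful.* Suppose $A(t)\ge1/2$. For a file that is not doubtful, the record determines whether it is present at time $t$. Suppose it is present and bursty.

If its last burst has occurred, that burst lies entirely after $\theta(t)$, so the file is complete. If only its first burst has occurred, it holds $f(N_0)$ chunks for the same reason.

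Otherwise its anchor is later than $t-2h>\theta(t)$, so it has lost nothing since the first request after its long gap. The record determines on which side of the band that gap lies. On one side the file survived the gap intact, and on the other it was evicted entirely.

In every case, the number of chunks held is a function of the record and of the file's own data, and it agrees with the idealization.

*Concentration.* Let $Y$ be the sum of these numbers over all non-static files that are not doubtful, and let $Y'$ be the number of doubtful files. For every path compatible with the record,

$$\mathbb EY=n\Big(\bar X_t[A]+\int_{t-A(t)}^t\lambda(y)\,dy+O(\eta)\Big).$$

Both $Y$ and $Y'$ are sums over a Poisson process, with summands at most $s_0$ and mean $O(n)$. By Bernstein's inequality, $Y$ and $s_0Y'$ are each within $xn/4$ of their means, except with probability $4e^{-c_1x^2n}$. We take a union bound over the records.

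For the record that actually occurs, the cache is full and the static files occupy at most $\eta n$ chunks. Hence $Y\le C\le Y+s_0Y'+\eta n$. The quantity in the lemma is therefore at most $x/2+O(\eta)+1/n$. Since $\eta\le\mu x$, this is at most $x$ for small $\mu$ and large $n$. The remaining values of $n$ are absorbed into $M$. ∎
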